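# The Capacity–Distortion Function of Strictly Causal State Communication Under a Binary Jammer Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint message and state communication over a finite memoryless channel under arbitrarily varying jamming, where the encoder observes the state strictly causally. Without the jammer, the capacity–distortion function has a single-letter formula. Without the distortion constraint, so does the average error capacity. We show that when both are present, no algorithm approximates the function within any fixed number of bits. This holds for rational channels in which the jammer has two symbols, the receiver sees the jamming sequence, and part of the input is delivered noiselessly. It holds under the average and maximal error criteria, and also with correlated randomness. The other alphabets and the distortion measure are part of the algorithm's input. The proof reduces from the undecidability of subgroup tests, using a channel in which different duty cycles of the jammer act as different receivers.

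## I. Introduction

In integrated sensing and communication, one transmission has to carry data and also inform a receiver about its environment. A basic model is a channel with a random state, whose receiver decodes a message and estimates the state sequence [2], [3]. For an encoder that observes the state strictly causally, Choudhuri, Kim and Mitra [4] showed that the best rate at distortion $D$ is

$$\max\ \big[I(U,X;Y)-I(U,X;S)\big].\tag{1}$$

The maximum is over distributions $Q_XQ_{U|XS}$, with a bounded auxiliary alphabet, and over estimators based on $(U,X,Y)$ that meet the distortion constraint.

Jamming is modeled by the arbitrarily varying channel (AVC) [5], whose average error capacity also has a single-letter formula [6], [7]. Chen and Boche [1] combined the two models. They gave lower bounds on the capacity–distortion function, with converses only for special lossless cases. Upper and lower bounds are known for related source coding problems with an uncertain observation channel [8], [9]. The analysis in [8] uses the Heegard–Berger problem [10], in which several decoders hold different side information.

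This paper asks whether the strictly causal function defined in [1] can be computed at all. We prove that it cannot, even for a jammer with two symbols. A jammer with one symbol gives (1), so the result is sharp in the size of the jamming alphabet.

Undecidability is known for channels with memory [11], network coding [12], and the recognition of entropic and almost entropic vectors [13], [14]. Recent work proves uncomputability of quantum capacity [15] and of Gaussian network capacity [16]. For AVCs, symmetrizability is undecidable when the transition probabilities are arbitrary computable reals [17], although for rational channels it is a linear program. None of these results covers our setting, which has one sender, one receiver and a classical memoryless channel with rational entries.

Two obstacles arise. First, a binary jammer appears to offer only two kinds of receiver, whereas our reduction needs many. Second, the jammer can switch symbols at any time, so a code that works against every stationary jammer need not work on the AVC. We address both with one construction. Its input is the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick [18], [19].

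Section II gives the model and the results. Section III constructs the channel, and Section IV concludes. The proofs are in the appendices.

## II. Models and Results

Logarithms are to base 2, $[1:n]=\{1,\dots,n\}$, and $\oplus$ is bitwise addition modulo 2. A *$p$-set* is a random subset of $[1:n]$ that contains each element independently with probability $p$.

### A. Channel Model

An *instance* consists of a memoryless channel $W_{Y|XSJ}$, a state distribution $Q_S$, and a distortion measure $d:\mathcal S\times\hat{\mathcal S}\to[0,\infty)$, all on finite alphabets. It is *rational* if all their entries are rational. The states are i.i.d. and unknown to the jammer, who chooses $j^n\in\mathcal J^n$.

**Definition 1.** A strictly causal $(n,R)$ code consists of

- a message set $\mathcal M=[1:2^{nR}]$;
- encoders $f_t:\mathcal M\times\mathcal S^{t-1}\to\mathcal X$ for $t\in[1:n]$;
- a message decoder $\mathcal Y^n\to\mathcal M$ and a state estimator $\mathcal Y^n\to\hat{\mathcal S}^n$.

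**Definition 2.** A pair $(R,D)$ is achievable if there are $(n,R)$ codes whose error probability tends to zero uniformly in $j^n$ and which, for all large $n$ and a uniform message $M$, satisfy

$$\frac1n\sum_{t=1}^n\mathbb E\,d(S_t,\hat S_t)\le D\qquad\text{for every }j^n.$$

As in [1], the supremum of achievable rates is $C_{a,s}(D)$ for average error and $C_{m,s}(D)$ for maximal error. We write $C_{r,s}(D)$ for the average error version in which the two ends share an independent random variable $\Theta$ hidden from the jammer. Thus $C_{m,s}\le C_{a,s}\le C_{r,s}$.

### B. Subgroup Tests

**Definition 3.** A subgroup test consists of a finite nonempty set $\Sigma$ of generators, a finite subset $\mathcal W$ of the free group on $\Sigma$, and a function $\varphi$ from subsets of $\mathcal W$ to $\mathbb Q\cap[0,1]$. A *finite action* is a homomorphism $\sigma$ from the free group to the permutations of some $[1:n]$. Its value is

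$$\operatorname{val}(\sigma)=\frac1n\sum_{t=1}^n\varphi\big(\{w\in\mathcal W:\sigma(w)t=t\}\big).$$

In [18] a test is a distribution over binary challenges. The function $\varphi$ is their average.

**Theorem 1** ([18, Theorems 7.3 and 7.4], [19, Theorem 1.1]). *An algorithm maps each Turing machine to a subgroup test and a rational $\lambda\in(0,1)$ with the following properties. If the machine halts, some finite action has value 1. Otherwise, every finite action has value at most $1-\lambda$.*

By adding words that $\varphi$ ignores, we assume that $\mathcal W$ contains the identity $e$ and the generators, and is closed under deleting the first letter of a reduced word. Put $m=|\mathcal W|\ge2$.

### C. Main Results

**Theorem 2.** *There is an algorithm which, given a Turing machine and a positive integer $\Delta$, outputs integers $\ell,D$ and a rational instance with $\mathcal J=\{0,1\}$ such that:*

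1. *If the machine halts, then $C_{m,s}(D)\ge\ell$.*
2. *If it does not halt, then $1\le C_{m,s}(D)\le C_{r,s}(D+1)\le\ell-\Delta$.*

*The state is uniform, and the output contains the jamming symbol. Both lower bounds are attained by deterministic codes with no message errors.*

Achievability is proved in Appendix C and the converse in Appendix D.

**Corollary 1.** *Let $C$ be any of $C_{m,s}$, $C_{a,s}$ and $C_{r,s}$, and fix a positive integer $c$. No algorithm takes a rational instance with $|\mathcal J|=2$ and an integer $D$ with $C(D)\ge1$, and always returns a rational number in $[C(D)-c,\ C(D+1)+c]$.*

Indeed, with $\Delta=2c+1$, the returned number would be at least $\ell-c$ exactly when the machine halts.

*Remark 1.* Both the jammer and the estimation task are needed.

- For $|\mathcal J|=1$, the function is given by (1).
- Without a distortion constraint, $C_{r,s}$ is the usual random code capacity $\max_{Q_X}\min_{Q_J}I(X;Y)$.

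Symmetrizability plays no role, because our channels deliver part of their input unchanged.

*Remark 2.* Consider a formula $F(D)=\max\{f(P):\bar d(P)\le D\}$. Suppose that $P$ ranges over a product of probability simplices of computable dimensions, and that $f$ and $\bar d$ are continuous functions computable from the instance. They may involve several letters, many auxiliary variables and optimizations over $Q_J$. A grid search returns a number in $[F(D)-1,F(D+1)+1]$. Hence no such formula is within a constant of $C$ on all instances with a binary jammer.

The proof first turns a subgroup test into a list of source coding tests, each with its own side information. One short description can pass all of them exactly when the machine halts. We then place the side information for all tests in the channel output, encrypted by keys that are part of the state. At each time the encoder offers two sets of past keys, and the jamming symbol selects the set that arrives. The jammer's duty cycle therefore determines which side information the receiver can read.

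## III. The Binary Jamming Channel

### A. Source Coding Tests

Let $A_1,\dots,A_n$ be independent arrays indexed by *cells* $(\gamma,u)\in\mathcal W\times\mathcal W$. We call $\gamma$ the row. Each cell holds $\kappa$ independent uniform bits. Put $A=A^n$ and

$$a=m^2\kappa,\qquad R_0=m(m-1)\kappa,\qquad p=\lambda/(4m).$$

For a possibly random set $G$ of (cell, time) pairs, $A[G]$ denotes $G$ together with the values of $A$ on $G$.

Test $k$ shows the decoder $A[\mathcal C_k\times T]$, where $\mathcal C_k$ is a set of cells and $T$ is a $p_k$-set of times. It has a target $\theta_k$ and a function $\psi_k$ from sets of cells to $[0,1]$. The *score* of $G$ is $\frac1n\sum_t\psi_k(G_t)$, where $G_t$ is the set of cells paired with time $t$. In applications, $G$ is the set of correct estimates.

| Type | One test for each | $\mathcal C_k$ | $p_k$ | $\psi_k(G_t)$ | $\theta_k$ |
|---|---|---|---|---|---|
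| 1 | $\gamma,v$ | $(\gamma,v)$ | $1$ | indicator that $G_t$ contains row $\gamma$ | $1$ |
| 2 | $\gamma,u,v$ | $(\gamma,v)$ | $1/2$ | indicator that $(\gamma,u)\in G_t$ | $1/2$ |
| 3 | $\gamma\ne\gamma'$ and $vu^{-1}=v'u'^{-1}$ | $(\gamma,v),(\gamma',v')$ | $1/2$ | indicator that $(\gamma,u),(\gamma',u')\in G_t$ | $1/2$ |

There is also one test of type 4. It shows all diagonal cells $(w,w)$, with $p_k=p$. Writing $\mathcal B=\{w:(w,e)\in G_t\}$, it has

$$\psi_k(G_t)=\frac{|\mathcal B|+\mathbb 1\{e\in\mathcal B\}\varphi(\mathcal B)}{m+1},\qquad \theta_k=\frac{p(m+1-pm)}{m+1}.$$

Every $\psi_k$ is nondecreasing under inclusion and is at least $\theta_k$ on the full array. Number the tests $1,\dots,q-1$. Their number does not depend on $\kappa$.

**Lemma 1.** *Suppose an action $\sigma$ on $[1:n_0]$ has value 1. Then $A^{n_0}$ has a description of $n_0R_0$ bits from which, in every test $k$, a decoder attains expected score at least $\theta_k$. Its estimate at time $t$ uses side information only from the times $\sigma(vu^{-1})t$ with $u,v\in\mathcal W$.*

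**Lemma 2.** *There is an absolute integer constant $c_0$ such that the following holds for $\varepsilon=1/\lceil m^{c_0}/\lambda^2\rceil$, every $\kappa\ge m^2/\varepsilon$, and every $n$. Suppose $V$ satisfies*

$$I(A;V)\le n(R_0+\varepsilon\kappa).\tag{2}$$

*Suppose also that for each test $k$ there are a $p_k$-set $T$ independent of $(A,V)$ and a random set $G$ such that*

$$H\big(A[G]\,\big|\,V,A[\mathcal C_k\times T]\big)\le\varepsilon n\kappa,\qquad \frac1n\sum_t\mathbb E\,\psi_k(G_t)\ge\theta_k-\varepsilon.\tag{3}$$

*Then some action on $[1:n]$ has value greater than $1-\lambda$.*

Both lemmas are proved in Appendix B. Encoding group elements as differences of permuted strings is in the spirit of the Dowling geometry constructions in [13], [14].

### B. State, Input and Output

With $\varepsilon$ from Lemma 2, choose the following integers in order:

$$K=\frac{200m^2q^2}{\varepsilon},\qquad r=\frac{2K}{\varepsilon},\qquad \kappa=\frac{10(r+\Delta)}{\varepsilon},\qquad \ell=a,$$

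$$N=q2^ra,\qquad \beta=2N,\qquad \mu=12rN\beta,\qquad L=\frac{16\mu}{\varepsilon}.$$

Put $\Lambda(y)=rLN(1+\beta y)$ and $b=\ell+R_0+\Lambda(0)+\Lambda(1)$.

Add two idle tests, numbered $0$ and $q$, with $\psi_k=\theta_k=0$. A *label* is a string $z\in\{0,1\}^r$, and $\bar z$ is its fraction of ones. Test $k$ is *open* at $z$ if $|\bar z-k/q|\le3/(4q)$. Some test is open at every label. If $|\bar z-k/q|<1/(4q)$, then only test $k$ is open.

*State.* One state symbol has the following independent uniform parts:

- an array $A_t$ as above;
- keys $B_{i,0},B_{i,1}$ for $i\in[1:r]$, each made of $L$ *sheets*, where a sheet of $B_{i,c}$ has $(1+\beta c)N$ bits;
- two tokens $\tau_0,\tau_1$ of $b^5$ bits each.

A label $z$ *names* the keys $B_{1,z_1},\dots,B_{r,z_r}$. Their total length is $\Lambda(\bar z)$. In each sheet, reserve a separate $a$-bit segment for every pair $(k,z)$.

*Input.* The input has three fields $X^\star,X^0,X^1$, of lengths $\ell+R_0$, $\Lambda(0)$ and $\Lambda(1)$.

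*Output.* The channel draws fresh noise $\Xi$. It consists of a uniform sheet index $\iota\in[1:L]$ and an independent Bernoulli$(p_k)$ bit for each $k\in[1:q-1]$. Let $A_t^{(k)}$ be zero if this bit is 0. Otherwise let it be $A_t$ with the cells outside $\mathcal C_k$ set to zero.

For every $k\in[1:q-1]$ and every $z$ at which $k$ is open, the channel forms the table entry

$$\Gamma_{k,z}=A_t^{(k)}\oplus\bigoplus_{i=1}^r\big(\text{segment }(k,z)\text{ of sheet }\iota\text{ of }B_{i,z_i}\big).$$

The whole table $\Gamma$ has at most $N$ bits. On jamming symbol $j$, the output is

$$Y=(j,\ X^\star,\ X^j,\ \tau_j,\ \Xi,\ \Gamma).$$

The table is a one-time-pad version of Yao's garbled tables [20]. The encoder does not know which sheet is selected, so it cannot cheaply reveal a particular pad.

### C. Distortion Measure

A reconstruction symbol, or *report*, consists of:

- a bit $\hat\jmath$ and a claimed value of $\tau_{\hat\jmath}$;
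- a label $z$ and claimed values of the keys it names;
- a test $\hat k$ that is open at $z$, and an estimate of the array.

The report is *valid* if the claimed token and keys are correct. Let $G_t$ be the set of correctly estimated cells. A valid report earns

$$\Pi=\psi_{\hat k}(G_t)-\theta_{\hat k}+\Phi(\bar z,\hat\jmath),\qquad \Phi(y,j)=(\mu-Ky)(y-j)+\varepsilon y(1-y),\tag{4}$$

which is at most $b$ in absolute value. An invalid report earns $\Pi=-b^5$. Set

$$d=4b(b-\Pi),\qquad D=4b^2+1.$$

Distortion at most $D$ means an average payoff of at least $-1/(4b)$. Distortion at most $D+1$ means an average payoff of at least $-1/(2b)$. The instance is finite, rational and computable from the machine and $\Delta$.

The function $\Phi$ has two roles. Against an i.i.d. jammer, it forces $\bar z$ to be near the duty cycle. Against an arbitrary jamming sequence, its sum nearly telescopes if the keys are sent with geometrically distributed delays.

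## IV. Conclusion

With strictly causal state information, a jammer with two symbols makes the capacity–distortion function uncomputable, even within a fixed number of bits. General bounds that an algorithm can evaluate therefore cannot meet, and computable exact formulas must use further structure of the channel or the distortion measure.

Our state, input and output alphabets grow with the Turing machine, and the distortion measure is designed for the reduction. The result does not settle computability for Hamming distortion or for fixed alphabet sizes. The converse uses strict causality, and we make no claim about the noncausal model.

## Appendix A: Properties of Entropy and Boolean Functions

The first lemma is a standard form of Shearer's inequality [21].

**Lemma A.1.** *Let $E_1,\dots,E_n$ be independent. Let $T$ be independent of $(E^n,Z)$ and contain each index with probability $\rho$. Then $I(Z;E_T\mid T)\le\rho\, I(Z;E^n)$.*

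*Proof.* Expand the left side by the chain rule. By independence, the term for $t\in T$ is at most $I(Z;E_t\mid E^{t-1})$. Now average over $T$. ∎

We also use the elementary inequality

$$H(E)\le I(Z_1;Z_2)+H(E|Z_1)+H(E|Z_2).\tag{5}$$

**Lemma A.2** (Friedgut, Kalai and Naor [22]). *There is an absolute constant $c_1$ with the following property. If $F:\{0,1\}^n\to\{0,1\}$ has Fourier–Walsh coefficients satisfying $\sum_{|P|\ge2}\hat F(P)^2\le\delta$, then $F$ agrees with a constant, a coordinate or a negated coordinate on all but a fraction $c_1\delta$ of the inputs.*

## Appendix B: Proofs of Lemma 1 and Lemma 2

### A. Proof of Lemma 1

Write $A_{\gamma,u}(t)$ for the content of a cell at time $t$. The description lists

$$A_{\gamma,u}(\sigma(u)t)\oplus A_{\gamma,e}(t)\qquad\text{for all }\gamma,\ u\ne e,\ t.$$

It determines $A_{\gamma,u}(t)$ from $A_{\gamma,v}(\sigma(vu^{-1})t)$. This meets the targets of types 1, 2 and 3.

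In type 4, the decoder recovers $(w,e)$ at time $t$ for all $w$ in

$$\mathcal B^*_t=\{w:\sigma(w)t\in T\}.$$

We have $\mathbb E|\mathcal B^*_t|=pm$, and $e\in\mathcal B_t^*$ exactly when $t\in T$. Given $t\in T$, the set $\mathcal B^*_t$ equals $\{w:\sigma(w)t=t\}$ with probability at least $1-pm$. Hence, for any action, the expected score of these sets lies between the two numbers

$$\frac{p\,(m+\operatorname{val}(\sigma)\pm pm)}{m+1}.\tag{6}$$

For value 1, the smaller number is the target. Additional correct cells cannot lower any score. ∎

### B. Proof of Lemma 2

Here $O(\varepsilon)$ denotes a quantity of absolute value at most $m^c\varepsilon$ for an absolute constant $c$. Entropies are measured in units of $n\kappa$ bits. Specifying any set of times, or of (cell, time) pairs, then costs at most $\varepsilon$. For a random set $P\subseteq[1:n]$, put $\|P\|=\mathbb E|P|/n$.

For each test, write $G$ as a function of $(A,V,T)$ and independent auxiliary randomness. Let $\omega$ collect $A$, $V$ and the auxiliary randomness of all tests. Then $G$ is a function of $(\omega,T)$, and $T$ is independent of $\omega$.

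*1) Separating the rows.* Type 1 gives $H(\text{row }\gamma\mid V,A_{\gamma,v})=O(\varepsilon)$. Thus each row has entropy at most $1+O(\varepsilon)$ given $V$. By (2), $H(A|V)\ge m-\varepsilon$. Let $V_\gamma$ consist of $V$ and all rows other than $\gamma$. These bounds imply

$$H(A_{\gamma,v}\mid V_\gamma)\ge1-O(\varepsilon)\qquad\text{for all }v.$$

Fix $\gamma$, drop it from the notation, and write $h(\cdot)=H(\cdot\mid V_\gamma)$. For every random set of times $P$,

$$h(A_v[P])=\|P\|+O(\varepsilon).\tag{7}$$

The upper bound counts bits. The lower bound follows from $h(A_v)\le h(A_v[P])+1-\|P\|$.

Say that $A_v[T]$ *determines* $A_u[G]$ if $h(A_u[G]\mid A_v[T])=O(\varepsilon)$. This relation is transitive. It survives enlarging $T$, taking the union of two sets $G$, and changing $G$ on a set of norm $O(\varepsilon)$. We use each of these properties a bounded number of times.

Every test shows at most one cell of each row, and $V_\gamma$ contains the other rows. So if a test shows $(\gamma,v)$, then (3) implies that $A_v[T]$ determines the part of $A[G]$ in any cell $(\gamma,u)$.

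*2) A bound on recovery.* Let $T$ be a $\rho$-set independent of $\omega$, and suppose $A_v[T]$ determines $A_u[G]$. We claim that

$$\frac1n\sum_t\mathbb E\big(\Pr\{t\in G\mid\omega\}-\rho\big)^+=O(\varepsilon).\tag{8}$$

Let $P=\{t:\Pr\{t\in G\mid\omega\}>\rho\}$ and $Z=(V_\gamma,A_u[P])$. Both are functions of $\omega$. Lemma A.1 and (7) give

$$I(Z;A_v[T])\le\rho\,I(Z;A_v)\le\rho\|P\|+O(\varepsilon).$$

Each of $A_u[P]$ and $A_v[T]$ determines $A_u[P\cap G]$. By (5) and (7), the left side is therefore at least $\|P\cap G\|-O(\varepsilon)$. Since $\|P\cap G\|-\rho\|P\|$ is the left side of (8), the claim follows.

*3) Recovery depends on one time.* Let $G(T)$ be the set of times paired with $(\gamma,u)$ in the type 2 test for $(\gamma,u,v)$. For fixed $(\omega,t)$, put $F(T)=\mathbb 1\{t\notin G(T)\}$. We apply Lemma A.2 through a three-query test, in the manner of Kalai [23].

Let $T_1,T_2$ be independent $\frac12$-sets, and let $T^+=T_1\cup T_2$. Form the $\frac12$-set $T_3$ by keeping each element of $T^+$ with probability $2/3$. Then $A_v[T^+]$ determines $A_u[G(T_1)\cup G(T_2)\cup G(T_3)]$. With $F_i=F(T_i)$ and expectations taken over these sets, define

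$$\zeta(\omega,t)=\big|\mathbb EF-\tfrac12\big|+\big(\tfrac14-\mathbb E F_1F_2F_3\big)^+.$$

The score bound in (3), together with (8) for $\rho=1/2$ and $\rho=3/4$, shows that the average of $\zeta$ is $O(\varepsilon)$.

For each $(\omega,t)$, with absolute implied constants,

$$\operatorname{Cov}(F_1F_2,F_3)\ge\tfrac18-O(\zeta),\qquad \operatorname{Var}(F_1F_2)\le\tfrac3{16}+O(\zeta).$$

Given $T^+$, the set $T_3$ is independent of $(T_1,T_2)$. The conditional means of its $\pm1$ coordinates are independent, centered, and have variance $1/3$. Cauchy–Schwarz therefore gives

$$\tfrac1{12}-O(\zeta)\le\operatorname{Var}\big(\mathbb E[F_3\mid T^+]\big)=\sum_{P\ne\emptyset}3^{-|P|}\hat F(P)^2\le\tfrac1{12}-\tfrac29\sum_{|P|\ge2}\hat F(P)^2.$$

By Lemma A.2, $F$ is $O(\zeta)$-close to a constant, to some $\mathbb 1\{i\in T\}$, or to some $\mathbb 1\{i\notin T\}$. For small $\zeta$, the mean excludes constants. The second option gives $\mathbb EF_1F_2F_3=1/6+O(\zeta)$ and is also excluded. So $F$ is $O(\zeta)$-close to some $\mathbb 1\{i\notin T\}$. For $\zeta$ bounded away from zero, this conclusion is trivial.

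Setting $\pi(t)=i$ gives a map, depending only on $\omega$, with

$$\|G(T)\,\triangle\,\pi^{-1}T\|=O(\varepsilon).$$

*4) Passing to a permutation.* Let $P$ be the image of $\pi$. Obtain $T^*$ from $T$ by reversing membership outside $P$. Then $T^*$ is a $\frac12$-set independent of $\omega$, and $\pi^{-1}T^*=\pi^{-1}T$. Hence both $A_v[T]$ and $A_v[T^*]$ determine $A_u[\pi^{-1}T]$. By (5) and (7),

$$\tfrac12\le\|T\cap T^*\|+O(\varepsilon)=\tfrac12\|P\|+O(\varepsilon).$$

Changing $\pi$ at $n-|P|$ points, an expected fraction $O(\varepsilon)$, makes it a permutation $\pi^\gamma_{uv}$. For every $\frac12$-set $T$ independent of $\omega$, the variable $A_v[T]$ determines $A_u[(\pi^\gamma_{uv})^{-1}T]$.

Conversely, let $T$ be a $\rho$-set independent of $\omega$, with $\rho\le1/2$. If $A_v[T]$ determines $A_u[G]$, then

$$\|G\setminus(\pi^\gamma_{uv})^{-1}T\|=O(\varepsilon).\tag{9}$$

To see this, add independent points to $T$ to obtain a $\frac12$-set $T'$. Applying (8) to $G\cup(\pi^\gamma_{uv})^{-1}T'$ proves (9) with $T'$ in place of $T$. Each point outside $T$ stays outside $T'$ with probability at least $1/2$, so (9) follows.

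*5) Constructing an action.* For permutations that depend on $\omega$, write $\pi\approx\pi'$ if their expected fraction of disagreements is $O(\varepsilon)$. For an independent $\frac12$-set $T$, this fraction equals $4\|\pi^{-1}T\setminus\pi'^{-1}T\|$.

The set $(\pi^\gamma_{vw})^{-1}T$ is itself a $\frac12$-set independent of $\omega$. Transitivity and (9) therefore give

$$\pi^\gamma_{vw}\pi^\gamma_{uv}\approx\pi^\gamma_{uw}.\tag{10}$$

In particular, $\pi^\gamma_{ee}\approx\mathrm{id}$.

By (9), the expected score in a type 3 test is at most

$$\big\|(\pi^\gamma_{uv})^{-1}T\cap(\pi^{\gamma'}_{u'v'})^{-1}T\big\|+O(\varepsilon).$$

It is also at least $1/2-\varepsilon$. Hence $\pi^\gamma_{uv}\approx\pi^{\gamma'}_{u'v'}$ whenever $vu^{-1}=v'u'^{-1}$ and $\gamma\ne\gamma'$. Comparison through a second row gives the same conclusion for $\gamma=\gamma'$.

Define an action by $\sigma(g)=\pi^e_{eg}$ for $g\in\Sigma$. If $w,gw\in\mathcal W$, then (10) gives $\pi^\gamma_{e,gw}\approx\sigma(g)\pi^\gamma_{ew}$. This relation can be read in either direction. Induction on word length, which is at most $m$, yields $\pi^\gamma_{ew}\approx\sigma(w)$ for all $\gamma,w\in\mathcal W$. The errors add along the induction.

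Finally, apply (9) to each row of the type 4 test. Except at an expected fraction $O(\varepsilon)$ of the times, $\mathcal B\subseteq\mathcal B^*_t$. Monotonicity, (3) and (6) give

$$\mathbb E\operatorname{val}(\sigma)\ge1-2pm-O(\varepsilon)/p=1-\lambda/2-O(\varepsilon)/\lambda.$$

This exceeds $1-\lambda$ if $c_0$ is large enough. ∎

## Appendix C: Proof of Theorem 2, Achievability

Suppose the machine halts, and take the code of Lemma 1 with block length $n_0$. Fix $\eta>0$ with $n_0\eta\le1/(8q)$ and $K\eta\le1/(8b)$. For now, assume that both ends know independent delays $d_1,\dots,d_r$, hidden from the jammer, with

$$\Pr\{d_i=l\}=\eta(1-\eta)^{l-1},\qquad l\ge1.$$

### A. Encoding and Decoding

*Encoding.* At each time, $X^\star$ carries $\ell$ message bits. Its other $R_0$ bits carry the description of the previous block of $n_0$ arrays. For each $c\in\{0,1\}$ and each $i$, the field $X^c_t$ carries the key $B_{i,c}$ of time $t-d_i$. Data from before time 1 are replaced by zeros. This encoder is strictly causal.

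*Decoding and reconstruction.* The message is read from $X^\star$ without error. For time $t$, the receiver learns $\tau_{j_t}$ and the keys named by

$$z_t=(j_{t+d_1},\dots,j_{t+d_r}).$$

It reports these, with $\hat\jmath=j_t$. It can read the time-$t$ side information of every test that is open at $z_t$.

Extend $j^n$ by zeros and put $\xi_t=\sum_{l\ge1}\eta(1-\eta)^{l-1}j_{t+l}$. The receiver can compute this sequence, which satisfies

$$\xi_{t-1}-\xi_t=\eta(j_t-\xi_t).\tag{11}$$

In each block, the receiver selects $k$ so that $k/q$ is nearest to the block's first $\xi_t$. Then $|\xi_t-k/q|\le5/(8q)$ throughout the block. It reports test $k$ and, unless $k$ is idle, runs the decoder of Lemma 1. If $k$ is not open at $t$, or at some time needed for the estimate at $t$, it reports any open test and an arbitrary estimate.

### B. Distortion Analysis

Fix $j^n$. Times in the last two blocks, or within $\max_id_i$ of the end, may lack their description or keys. Their expected number is bounded, so they change the total payoff by $O(1)$. In this appendix, $O(1)$ is uniform in $n$ and $j^n$.

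The coordinates of $z_t$ are independent Bernoulli$(\xi_t)$ variables. With $v_t=\xi_t(1-\xi_t)$, we get

$$\mathbb E\,\Phi(\bar z_t,j_t)=\mu(\xi_t-j_t)+K\xi_t(j_t-\xi_t)+\Big(\varepsilon-\frac{K+\varepsilon}{r}\Big)v_t.$$

By (11), $\sum_t(\xi_t-j_t)=O(1)$. Also,

$$\xi_{t-1}^2-\xi_t^2=2\eta\,\xi_t(j_t-\xi_t)+\eta^2(j_t-\xi_t)^2,$$

so $\sum_t\xi_t(j_t-\xi_t)\ge-\eta n/2-O(1)$. This is the telescoping argument for online gradient descent [24], run backward in time.

If the selected test were always open, Lemma 1 would make the expected sum of $\psi_k-\theta_k$ nonnegative in each block. The test fails to be open at time $t$ only if $|\bar z_t-\xi_t|>1/(8q)$. By Chebyshev's inequality, this has probability at most $64q^2v_t/r$. Each such time affects at most $m^2$ reports, each by at most 2. Therefore

$$\sum_t\mathbb E\,\Pi_t\ge\Big(\varepsilon-\frac{K+1+128m^2q^2}{r}\Big)\sum_tv_t-\frac{K\eta n}{2}-O(1)\ge-\frac{n}{16b}-O(1).$$

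### C. Removing the Shared Randomness

The delay vector can be approximated arbitrarily well in total variation by a function of finitely many uniform bits. The encoder takes these bits from the first few states. It sends them in the description part of $X^\star$ as a prefix, as in Ahlswede's elimination technique [6], and then starts the scheme.

The prefix has bounded length and the payoff is bounded. A sufficiently accurate approximation therefore keeps the average payoff above $-1/(4b)$ for all large $n$ and every $j^n$. The resulting code is deterministic and proves $C_{m,s}(D)\ge\ell$.

Whether or not the machine halts, the encoder can instead send $A_{t-1}$ in full. This leaves $R_0\ge1$ bits of $X^\star$ for the message. Every cell is then correct, so every open test meets its target. The same treatment of the keys gives $C_{m,s}(D)\ge1$. ∎

## Appendix D: Proof of Theorem 2, Converse

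Suppose $(R,D+1)$ is achievable with correlated randomness for some $R\ge\ell-\Delta$. Take a code whose error is small enough that Fano's inequality gives $H(M|Y^n,\Theta)\le n$ under every i.i.d. jammer. We verify the hypotheses of Lemma 2.

Entropies are now in bits. In entropy expressions, letters without a time index denote whole sequences. Expectations and probabilities of per-symbol quantities are also averaged over time. Put

$$V=(M,\Theta,\tau,B,X).$$

The law of $(A,V)$ does not depend on the jammer.

Let $J$ be i.i.d. Bernoulli$(\alpha)$, where $\alpha=k/q$ and $0\le k\le q$. Write

$$\Omega=(\Theta,\tau,J),\qquad Z=(X^\star_t,X^{J_t}_t)_{t\le n},\qquad \delta=\alpha-\mathbb E\bar z.$$

The variables $\Omega,M,A,B,\Xi$ are independent. The receiver's reports are functions of $(\Omega,Z,\Xi,\Gamma)$.

### A. Validity and Key Counting

Since $\mathbb E\Pi\ge-1/(2b)$ and $\Pi\le b$, a report is invalid with probability at most $2b^{-4}$.

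The unseen tokens are independent of everything the receiver has except $Z$, which has at most $nb$ bits. By Fano's inequality, an unseen token is guessed with probability at most $(b+1)/b^5\le2b^{-4}$. Let $\Pi^*$ be the expression (4) with $J_t$ in place of $\hat\jmath$, evaluated whether or not the report is valid. Then

$$\mathbb E\Pi^*\ge\mathbb E\Pi-2b\cdot2b^{-4}\ge-1/b.\tag{12}$$

Let $\tilde B$ consist of the reported labels and the true values of the keys they name. The validity bound gives $H(\tilde B|Y,\Theta)\le2n$. Also,

$$H(Z,\Gamma|J)\le n\big(\Lambda(\alpha)+\ell+R_0+N\big)\le n\big(\Lambda(\alpha)+2N-2\big).\tag{13}$$

Given $\tilde B$, only the unnamed keys are uncertain. Hence

$$n\Lambda(\mathbb E\bar z)\le I(B;Z,\Gamma,\tilde B\mid\Omega,M,A,\Xi)\le n\big(\Lambda(\alpha)+2N\big).\tag{14}$$

In particular,

$$\delta\ge-\frac{2}{rL\beta}=-\frac1{rLN}.\tag{15}$$

For $\alpha=0$, we also have $\delta\le0$. For $\alpha=1$, a non-idle test requires $1-\bar z\ge1/(4q)$. Thus $\Pi^*\le(1-\bar z)(4q-\mu+K+1)\le-(1-\bar z)$, and (12) gives

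$$0\le\delta\le1/b\qquad(\alpha=1).\tag{16}$$

### B. Concentration of the Labels

Let $0<\alpha<1$. We first show that the label at time $t$ is nearly uncorrelated with $J_t$. This is the step that uses strict causality, and it adapts the converse of [4]. Define

$$U_t=\big(\Theta,\tau,M,A,\Xi,\Gamma,(J_i)_{i\ne t},B^{t-1},Z_{t+1}^n\big).$$

The bit $J_t$ is independent of $(U_t,B_t)$. Strict causality makes $X_1,\dots,X_t$ functions of $U_t$. Thus $U_t$ determines the two reports that would be made at time $t$ for $J_t=0$ and for $J_t=1$. Call their labels $z^0$ and $z^1$. Since $\min(\alpha,1-\alpha)\ge1/q$, both reports are valid except with probability $2qb^{-4}$.

The keys named by at least one of these labels have length at least $\Lambda(\bar z)+rLN|\bar z^0-\bar z^1|$. Consequently,

$$n\big(\Lambda(\mathbb E\bar z)+rLN\,\mathbb E|\bar z^0-\bar z^1|-2\big)\le\sum_tI(B_t;U_t,J_t)=I(B;Z,\Gamma\mid\Omega,M,A,\Xi).$$

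With (13), this yields $\mathbb E|\bar z^0-\bar z^1|\le\beta\delta+2/L$. Since $\mathbb E[\bar z(J-\alpha)]=\alpha(1-\alpha)\mathbb E[\bar z^1-\bar z^0]$, we obtain

$$\mathbb E[\bar z(J-\bar z)]\le-\mathbb E(\bar z-\alpha)^2+(\alpha+\beta)\delta+2/L.$$

The coefficient $\mu-K(\alpha+\beta)$ lies in $[\mu/2,\mu]$. Using (15) and $4\mu/L=\varepsilon/4$, we get

$$\mathbb E\,\Phi(\bar z,J)\le-\frac\mu2\,\delta^+-K\,\mathbb E(\bar z-\alpha)^2+\frac\varepsilon2.$$

Combining this with (12),

$$\frac\mu2\,\delta^++K\,\mathbb E(\bar z-\alpha)^2\le\mathbb E[\psi_{\hat k}(G_t)-\theta_{\hat k}]+\frac\varepsilon2+\frac1b\le2.\tag{17}$$

So $\delta\le4/\mu$. By Part A, this also holds for $\alpha\in\{0,1\}$.

Call a label *far* if $|\bar z-\alpha|\ge1/(4q)$. For $0<\alpha<1$, (17) gives

$$\Pr\{\text{far}\}\le\frac{32q^2}{K}\le\frac{\varepsilon}{6m^2}.\tag{18}$$

A label that is not far forces $\hat k=k$. The left side of (17) is nonnegative, so

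$$\mathbb E\,\psi_k(G_t)\ge\theta_k-\frac\varepsilon2-\frac1b-2\Pr\{\text{far}\}\ge\theta_k-\varepsilon.\tag{19}$$

### C. Secrecy of the Table

This part applies to every $\alpha=k/q$. The labels may depend on the selected sheets, so we use a second run of the channel. Keep $(\Omega,M,A,B)$, and hence $Z$, but draw independent noise. Let $z'_t$ and $\tilde B'$ be the labels and named keys of that run, and put

$$F=(M,Z,\tilde B').$$

The original noise $\Xi$ is independent of $(\Omega,F,A,B)$. Applying (14) to the second run gives

$$I(B;\Omega,F,A)\le n\big(\Lambda(\alpha)+2N\big).$$

Apply Lemma A.1, with $\rho=1/L$, to the $nL$ independent variables "sheet $l$ of all keys at time $t$". Given $(\Omega,F,A,\Xi)$, the entropy of the sheets selected by $\Xi$ is at least their length minus $n(\Lambda(\alpha)+2N)/L$.

Among these sheets, those of the keys named by $z'$ are known from $F$ and have expected length $n\Lambda(\mathbb E\bar z)/L$. So the entropy of the remaining selected sheets falls short of their expected length by at most

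$$n(rN\beta\delta+2N/L)\le n.$$

Let $\Gamma^-$ consist of the entries $(k',z)$ of the original table with $z\ne z'_t$, over all times $t$. Let $\Gamma^+$ be the other entries. Each entry of $\Gamma^-$ contains a segment of an unnamed key that occurs in no other entry. Given $(\Omega,F,A,\Xi)$, the string $\Gamma^-$ is therefore a surjective affine function of the remaining sheets. Such a function cannot increase the entropy shortfall. Writing $|\cdot|$ for length in bits,

$$H(\Gamma^-\mid\Omega,F,A,\Xi)\ge\mathbb E|\Gamma^-|-n.\tag{20}$$

### D. The Two Constant Jammers

Let $\alpha\in\{0,1\}$, and let $B^{(\alpha)}$ collect all keys $B_{i,\alpha}$ at all times. By (15) and (16), the unnamed part of $B^{(\alpha)}$ has expected length $n\Lambda(\alpha)|\delta|\le n$. Hence

$$H(B^{(\alpha)}\mid F)\le n,\qquad H(M,B^{(\alpha)}\mid Y,\Theta)\le4n.$$

Entries of $\Gamma^+$ occur only at far labels. Here $\bar z-\alpha$ has constant sign, so these labels have probability at most $4q|\delta|\le1/N$. Thus $\mathbb E|\Gamma^+|\le n$, and (20) gives

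$$H(\Gamma\mid\Omega,F,\Xi,B^{(\alpha)})\ge|\Gamma|-3n.$$

It follows that $I(M,B^{(\alpha)};\Gamma\mid\Omega,Z,\Xi)\le3n$. Since $\Xi$ is independent of $(\Omega,M,B,Z)$, we conclude that

$$H(M,B^{(\alpha)}\mid\Theta,\tau,X^\star,X^\alpha)\le7n.\tag{21}$$

For the rest of this part, condition on $(\Theta,\tau)$ throughout. The sequence $X^\alpha$ has the same length as $B^{(\alpha)}$. So (21) gives, for $\alpha=0,1$,

$$H(X^\alpha\mid X^\star,M,B^{(\alpha)})\le7n+I(B^{(\alpha)};X^\star\mid M)-H(M|X^\star).$$

Independence of $M$, $B^{(0)}$ and $B^{(1)}$ gives

$$H(X^\star\mid M,B)\le n(\ell+R_0-R)+H(M|X^\star)-\sum_{\alpha=0}^1I(B^{(\alpha)};X^\star\mid M).$$

Adding the three inequalities,

$$I(A;V)\le H(X\mid M,B)\le n(R_0+\Delta+14)\le n(R_0+\varepsilon\kappa).$$

This is (2).

### E. The Remaining Duty Cycles

Let $\alpha=k/q$ with $1\le k\le q-1$. Let $T$ be the set of times at which the noise bit of test $k$ equals 1. It is a $p_k$-set independent of $(A,V)$. Put $A'=A[\mathcal C_k\times T]$, and let $G$ be the set of correct array estimates.

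At a time when $z'_t$ is not far, the only entry of $\Gamma^+$ is $(k,z'_t)$. It is a function of $(F,\Xi,A')$. At other times, the entries of $\Gamma^+$ are determined once $A_t$ is also given. By (18) and (20),

$$I(A;\Gamma\mid\Omega,F,\Xi,A')\le n+na\Pr\{\text{far}\}\le n(1+\varepsilon\kappa/6).$$

The variable $A[G]$ is a function of $(\Omega,F,\Xi,\Gamma,G)$, and also of $(A,G)$. Since $H(G)\le m^2n$,

$$H(A[G]\mid\Omega,F,\Xi,A')\le n(2m^2+1+\varepsilon\kappa/6).$$

The pair $(\Omega,F)$ is a function of $(V,J,z')$. Moreover, $I(A;J,\Xi\mid V,A')=0$, so

$$I(A[G];J,\Xi,z'\mid V,A')\le H(G)+H(z')\le n(m^2+r).$$

Together these give

$$H(A[G]\mid V,A')\le n(3m^2+r+1+\varepsilon\kappa/6)\le\varepsilon n\kappa.$$

With (19), this is (3) for test $k$.

Lemma 2 now gives an action of value greater than $1-\lambda$. By Theorem 1, the machine halts. Hence $C_{r,s}(D+1)\le\ell-\Delta$ whenever it does not halt. ∎
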